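# How often must jobs that change over time be preempted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Lambers, Pendavingh, Spieksma and Swennenhuis, in which a job heats up while it runs, cools down while it waits, and must stay below a temperature threshold. Its optimum need not be attained with finitely many preemptions. We determine the number $N(\epsilon)$ of preemptions needed to come within $\epsilon$ of the optimum, for the makespan and the weighted sum of completion times, with job-dependent rates and any number of machines. For every instance, either $N(\epsilon)=\kappa\ln(1/\epsilon)+O(1)$, or $N(\epsilon)=\Theta(\epsilon^{-1/d})$ for a positive integer $d$. The first alternative always holds on one machine, and always holds for the makespan. The second occurs with $d=1$ on two machines and with $d=2$ on three. We identify $\kappa$, and for common rates we express it through the roots of explicit polynomials.

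## 1 Introduction

In many preemptive scheduling problems, a few preemptions per job suffice to reach the optimum. This fails when jobs have a temperature that rises during processing and falls otherwise. Lambers et al. [9] show that the best objective value may then be approached only by interleaving the jobs more and more finely. They compute this value by passing to schedules with fractional loads.

A machine that runs one job at a time cannot execute such a schedule. We therefore ask how many preemptions it takes to come within $\epsilon$ of the optimum. Cutting time into equal slices, as in the proof of [9, Theorem 1], takes $O(1/\epsilon)$ preemptions. We show that exponentially fewer often suffice, and we determine the growth for every instance.

### 1.1 Motivation

The model stems from the treatment of a workpiece by a laser, where no location may overheat; see Pham et al. [12]. Each preemption is a movement of the laser. The fractional optimum is a useful guide only if it can be approached with a moderate number of movements.

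### 1.2 Related Literature

First, the closest work is [9]. It minimizes the sum of completion times for common rates by linear programming, and gives a formula for the makespan. It also exhibits an instance whose optimum is not attained with finitely many preemptions. We know of no earlier study of the rate of convergence. Limited preemption without temperatures is well studied; see McNaughton [11] and Alon et al. [1].

Secondly, Angelopoulos [2, Section 6.1] trades the number of preemptions against the share of elapsed time that each of several jobs receives on one processor. He uses a round robin with geometrically growing turns. Such schedules are also optimal for contract algorithms on several processors [10]. We borrow this idea in Section 5, where we need several processors, unequal shares, and bounds that are tight up to an additive constant for every horizon.

Finally, an accumulation of switches is called chattering or Zeno behaviour in control theory; a standard example is a pair of leaking tanks fed by one hose [8]. Caponigro et al. [3] give polynomial rates for regularizing chattering controls under controllability assumptions, and recall that the rate is exponential for Fuller's problem. Those are upper bounds, whereas we obtain matching lower bounds.

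## 2 Problem Statement

There are $m$ identical machines and a set $J$ of $n$ jobs. Job $j$ has a processing time $p_j>0$, a cooling rate $\alpha_j<0$ and a heating rate $\beta_j>0$. The rates are *common* if they do not depend on $j$. Put
$$r_j=\frac{-\alpha_j}{\beta_j-\alpha_j}\in(0,1),\qquad b_j=\frac1{\beta_j-\alpha_j},\qquad b=\min_j b_j,$$
and write $r(E)=\sum_{j\in E}r_j$.

A *schedule* consists of measurable loads $S_j:\mathbb R_+\to[0,1]$ of bounded support, with $\sum_jS_j\le m$ and $\int S_j=p_j$. The completion time $C_j$ is the first time at which $W_j(t)=\int_0^tS_j$ equals $p_j$. The temperature $T_j$ starts at $0$ and changes at rate $\alpha_j(1-S_j)+\beta_jS_j$, except that it never drops below $0$. The schedule is *feasible* if $T_j\le1$ for all $j$ at all times.

A schedule is *natural* if each $S_j$ is the indicator function of a union of intervals. The maximal such intervals are the *pieces*. The number of preemptions is the number of pieces minus $n$.

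The objective $f$ is either $C_{\max}$ or $\sum_jw_jC_j$ with all $w_j>0$. Let OPT be its minimum over feasible schedules. Let $N(\epsilon)$ be the least number of preemptions of a feasible natural schedule with $f\le\mathrm{OPT}+\epsilon$. Except in Section 4.1, implied constants may depend on the instance, and $c$ denotes a positive constant that may change from line to line.

**Theorem 1.** *For every instance, exactly one of the following holds as $\epsilon\downarrow0$.*

1. *(Logarithmic case.) $N(\epsilon)=\kappa\ln(1/\epsilon)+O(1)$ for some $\kappa\ge0$. A natural schedule attains OPT, and one with finitely many pieces does so if and only if $\kappa=0$.*
2. *(Polynomial case.) $N(\epsilon)=\Theta(\epsilon^{-1/d})$ for an integer $1\le d\le n$. No natural schedule attains OPT.*

We complement this theorem as follows.

- On one machine every instance is logarithmic, with a bound that is explicit in the data (Section 4.1).
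- The polynomial case requires a set $E$ with $r(E)\in\{1,\dots,m-1\}$. Both $d=1$ and $d=2$ occur (Sections 4.2 and 4.3).
- We identify $\kappa$ (Sections 5 and 6). For the makespan every instance is logarithmic, and for common rates $\kappa$ has a closed form (Section 6.1).

### 2.1 An example

Take the instance of [9, Section 2.1]: $m=1$, $p_1=p_2=2$, $\alpha=-\frac13$ and $\beta=1$. The fractional optimum completes both jobs at time $5$. The third schedule in [9, Figure 1] uses $38$ preemptions and has error $0.1$.

Let $\epsilon=3^{-K}$ and $y=(1+\epsilon)/2$. Let the two jobs alternate, with pieces of lengths
$$\epsilon,\ 3\epsilon,\ \dots,\ \tfrac13,\ 1,\ y,\quad y,\ 1,\ \tfrac13,\ \dots,\ 3\epsilon,\ \epsilon,$$
and leave the machine idle for $2y$ time units between the two middle pieces. Every piece in the first half starts at temperature $0$, and every piece in the second half ends at temperature $1$. The jobs complete at times $5$ and $5+\epsilon$, after $2K+2$ preemptions. Thus $38$ preemptions give an error of $3^{-18}<3\cdot10^{-9}$. We will see that this construction is optimal up to a bounded number of preemptions.

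## 3 Preparatory Insights

Put $X_j(t)=W_j(t)-r_jt$. The *heat* $b_jT_j$ changes at rate $S_j-r_j$ and is reflected at $0$. Hence $b_jT_j(t)=\max_{u\le t}(X_j(t)-X_j(u))$, and a schedule is feasible if and only if
$$X_j(t')-X_j(t)\le b_j\qquad\text{for all }j\text{ and }t\le t'.\tag{1}$$
This is the leaky bucket condition of Cruz [4]. It is preserved when a schedule is played backwards.

**Plans.** We use a variant of the normal schedules of [9]. Let $\pi=(J_1,\dots,J_q)$ be an ordered partition of $J$. A *plan* for $\pi$ consists of numbers $\ell_i$ and $x_{ij}$ with
$$0\le x_{ij}\le\ell_i,\qquad \sum_jx_{ij}\le m\ell_i,\tag{2}$$
$$\sum_ix_{ij}=p_j,\qquad x_{ij}=0\ \text{ if }j\in J_h\text{ and }h<i,\tag{3}$$
$$\sum_{h<i\le h'}(x_{ij}-r_j\ell_i)\le b_j\qquad(0\le h<h'\le q).\tag{4}$$
Put $\tau_i=\ell_1+\dots+\ell_i$. The *value* of the plan is $f$ evaluated with $\tau_i$ in place of $C_j$ for $j\in J_i$. It is a linear function of the plan.

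We view a plan as the schedule with loads $x_{ij}/\ell_i$ on each nonempty *cell* $[\tau_{i-1},\tau_i]$. It is feasible, since $X_j$ is linear on cells. Conversely, averaging a feasible schedule between its consecutive completion times gives a plan of the same value, which we call *its plan*. So OPT is the minimum of finitely many linear programs, and is attained.

**Slacks.** The two *slacks* of job $j$ in a feasible schedule are
$$\sigma_j^+(t)=b_j-\max_{u\ge t}\big(X_j(u)-X_j(t)\big),\qquad\sigma_j^-(t)=b_j-\max_{u\le t}\big(X_j(t)-X_j(u)\big).$$
By (1) they lie in $[0,b_j]$, and $\sigma_j^++\sigma_j^-\ge b_j$.

When one cell $[a,a']$ of a plan is under discussion, $\ell$ is its length, $\bar a$ its midpoint, $s_j$ the load of job $j$, and $\delta(t)$ the distance from $t$ to $\{a,a'\}$. Put
$$A_j=\max_{u\ge a'}X_j(u)-b_j,\qquad B_j=\min_{u\le a}X_j(u)+b_j.$$
On the cell we have $A_j\le X_j\le B_j$, $\sigma_j^+=\min\{b_j,X_j-A_j\}$ and $\sigma_j^-=\min\{b_j,B_j-X_j\}$. So the slacks are concave there, and
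$$\sigma_j^\pm(t)\ge\min\{b_j,\ |s_j-r_j|\,\delta(t)\}.\tag{5}$$

**Lemma 1.** *A schedule is feasible if for each $j$ there is a nonincreasing function $L_j$ with $0\le X_j-L_j\le b_j$. Conversely, a feasible schedule has such functions, with $h_j=X_j-L_j$ satisfying*
$$\tfrac12\sigma_j^+\le h_j\le\sigma_j^+,\qquad\tfrac12\sigma_j^-\le b_j-h_j\le\sigma_j^-.$$

*Proof.* The first statement follows from (1). For the second, take $h_j=(\sigma_j^++b_j-\sigma_j^-)/2$. The bounds follow from $\sigma_j^\pm\le b_j\le\sigma_j^++\sigma_j^-$. Moreover, $2L_j(t)=\max_{u\ge t}X_j(u)+\min_{u\le t}X_j(u)-b_j$ is nonincreasing. ∎

Suppose we modify a feasible schedule so that $X_j$ becomes $X_j+e_j$. Call
$$\min\{\tfrac12\sigma_j^++e_j,\ \tfrac12\sigma_j^--e_j\}$$
the *margin* of job $j$, where the slacks are those of the original schedule. By Lemma 1, the new schedule is feasible if all margins are nonnegative. This lets us treat the cells of a plan independently.

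**Lemma 2.** *Consider a feasible schedule of makespan $C$, a time $t\le C$ and a nonempty set $E\subseteq J$. For either sign,*
$$\sum_{j\in E}\sigma_j^\pm(t)\ge b-C\max\{0,m-r(E)\}.$$

*Proof.* By time reversal it suffices to treat the sign $+$. Let $u_j\in[t,C]$ attain the maximum in $\sigma_j^+(t)$, and let $u=u_i$ be the earliest of these times. Then $X_i(u)-X_i(t)=b_i-\sigma_i^+(t)$. For the other $j\in E$, applying (1) to $[u,u_j]$ gives $X_j(u)-X_j(t)\ge-\sigma_j^+(t)$. These increments sum to at most $(m-r(E))(u-t)$. ∎

**Slicing.** Consider an interval of length $\Delta$ with constant loads $s_j$. McNaughton's wrap-around rule [11] gives a natural schedule that does the same work in this *slice*, with at most two pieces per job. Inside the slice, $X_j$ changes by at most $\min\{s_j,1-s_j\}\Delta$.

Our slices will accumulate at the ends of cells. The next lemma removes the accumulation.

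**Lemma 3.** *Suppose a feasible schedule is natural, with $M$ pieces, outside $k$ non-overlapping intervals of length at most $\eta\le b$. Then there is a feasible natural schedule with at most $M+kn$ pieces that delays each completion time by at most $k(m+2/r_{\min})\eta$.*

*Proof.* Replace each interval by idle time $\eta/r_{\min}$, then its work done job by job on one machine, then idle time $\eta/r_{\min}$. Suppose a job enters with heat $h$. Its heat is at most $\max\{0,h-\eta\}$ after the first phase, and at most $\max\{\eta,h\}$ during the second. After the third it is at most $\max\{0,h-\eta\}$, which is no more than at the end of the original interval. ∎

**Observation 1.** *Suppose that, in a natural schedule with $M$ pieces, $X_j$ stays in a band of width $y$ during an interval of length $\ell$. Then $y\ge\min\{r_j,1-r_j\}\,\ell/(2M+1)$.*

Indeed, $S_j$ is constant on some subinterval of length $\ell/(2M+1)$.

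## 4 The order of growth

### 4.1 One machine

In this subsection all implied constants are absolute.

**Theorem 2.** *Let $S$ be a feasible schedule on one machine with makespan $C$, and put $H=1+C/b$. For $0<\epsilon\le b$, there is a feasible natural schedule that completes each job at most $\epsilon$ later than $S$ does, and whose number of preemptions is*
$$O\Big(n^3H\log\Big(2+\frac{nC}{r_{\min}\,\epsilon}\Big)\Big).$$

For a cell, put $v_j=s_j$ if $m=1$, and $v_j=\min\{s_j,1-s_j\}$ otherwise. We treat idle capacity as an extra index $0$, with $v_0=m-\sum_js_j$. Given $\theta\in(0,1]$, let
$$E^\pm=\{j\in J:\sigma_j^\pm(\bar a)<\theta\ell\}.$$
The cell is *$\theta$-flexible* if, for each sign with $E^\pm\neq\emptyset$, some index $j^\pm\in(J\cup\{0\})\setminus E^\pm$ has $v_{j^\pm}\ge\theta$. The jobs that lack slack can then trade work with $j^\pm$. The key lemma is the following.

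**Lemma 4.** *Let a cell be $\theta$-flexible, with $\theta\ell\le b/2$. Its work can be done by a natural schedule with nonnegative margins that, for each $\eta>0$, has $O(nm\,\theta^{-1}\log(2+\ell/\eta))$ pieces in the region $\delta>\eta$.*

*Proof of Theorem 2.* Take the plan of $S$ and $\theta=1/(4nH)$, so that $4n\theta C<b$. Suppose a cell is not $\theta$-flexible, and let $E=E^\pm$ be a set for which the condition fails. Then $\sum_Es_j>1-n\theta$. By (5), $|s_j-r_j|<2\theta$ for $j\in E$, so $r(E)>1-3n\theta$. Lemma 2 at time $\bar a$ now gives $n\theta C>b-3n\theta C$, a contradiction.

Hence Lemma 4 applies to each of the at most $n$ cells. Finish by applying Lemma 3 at their ends, with $\eta=\epsilon r_{\min}/(6n)$. ∎

*Proof of Lemma 4.* The sets $E^+$ and $E^-$ are disjoint, since $\sigma_j^++\sigma_j^-\ge b$. Start with $e_j=0$ for all $j\in J\cup\{0\}$. For each $j\in E^+$, move the amount $\theta\ell v_j/(8m)$ from $e_{j^+}$ to $e_j$. For each $j\in E^-$, move that amount from $e_j$ to $e_{j^-}$.

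Then $\sum e_j=0$. As $\sum_Jv_j\le m$ and $v_{j^\pm}\ge\theta$, we have $|e_j|\le\min\{\theta,v_j\}\ell/4$. We may therefore give job $j$ the load $s_j+2e_j/\ell$ on the first half of the cell and $s_j-2e_j/\ell$ on the second. This adds $2e_j\delta(t)/\ell$ to $X_j(t)$.

If $j\in E^+$, then $e_j\ge\theta\ell v_j/(8m)$. If $j\notin E^+$, then $\frac12\sigma_j^+(\bar a)+e_j\ge\theta\ell/4$. The other sign is symmetric, so the margin at $\bar a$ is at least $\theta\ell v_j/(8m)$. By concavity of the slacks, the margin at $t$ is at least $\theta v_j\delta(t)/(4m)$.

Now slice at the points where $\delta=\frac\ell2(1+\frac\theta{6m})^{-i}$, for $i=0,1,\dots$. The slice containing $t$ has length $\Delta\le\theta\delta(t)/(6m)$. It changes $X_j$ by at most $\frac32v_j\Delta$, which does not exceed the margin. Counting the slices gives the bound. ∎

### 4.2 Any number of machines

**Theorem 3.** *Either $N(\epsilon)=O(\log(1/\epsilon))$, or $N(\epsilon)=\Theta(\epsilon^{-1/d})$ for a positive integer $d$. The latter requires a set $E$ with $r(E)\in\{1,\dots,m-1\}$.*

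A pair $(E,U)$ of disjoint sets of jobs is *resonant* if $E\ne\emptyset$ and $r(E)+|U|=m$. While all of $U$ runs, $\sum_EX_j$ cannot increase. The two *rooms* of the pair in a cell are
$$\sum_{j\in E}(X_j(a)-A_j)+\sum_{j\in U}(1-s_j)\ell,\qquad\sum_{j\in E}(B_j-X_j(a'))+\sum_{j\in U}(1-s_j)\ell.$$
Time reversal exchanges them. A plan is *$\theta$-loose* if, in each cell, both rooms of every resonant pair are at least $\theta\ell$.

**Lemma 5.** *The plan of a feasible natural schedule with $M$ pieces is $(c/M)$-loose.*

**Lemma 6.** *Let $\epsilon<\frac12$. If some $\theta$-loose plan has value at most $\mathrm{OPT}+\epsilon/2$, then $N(\epsilon)=O(1/\theta+\log(1/\epsilon))$.*

*Proof of Theorem 3.* Let $\mathrm{OPT}+\Phi(\theta)$ be the least value of a $\theta$-loose plan. The function $\Phi$ is nonnegative and nondecreasing.

*Stretch* an optimal plan by multiplying all $\ell_i$ by $1+\gamma$, with $0<\gamma\le1$, while keeping the $x_{ij}$. The increment of $X_j$ over an interval of original length $y$ was at most $\min\{y,b_j\}$, and it drops by $\gamma r_jy$. So all slacks become at least $\gamma r_jb_j/2$, and all rooms at least $c\gamma$. Hence $\Phi(\theta)=O(\theta)$.

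For fixed $\pi$, each room is a minimum of affine functions of the plan. So $\Phi(\theta)$ is given by finitely many linear programs whose coefficients are affine in $\theta$. We use a standard argument of parametric linear programming [7]. By Cramer's rule, each basic solution is a rational function of $\theta$. Feasibility and comparison of these solutions depend on the signs of finitely many rational functions, and these signs are constant for small $\theta>0$. Thus $\Phi$ is a rational function for small $\theta>0$.

If this function is zero, Lemma 6 gives $N(\epsilon)=O(\log(1/\epsilon))$. Otherwise $\Phi(\theta)=\Theta(\theta^d)$ for an integer $d\ge1$, and Lemmas 5 and 6 give $N(\epsilon)=\Theta(\epsilon^{-1/d})$.

Finally, pairs with $U=\emptyset$ have rooms at least $b$ by Lemma 2. If there are no other resonant pairs, an optimal plan is $\theta$-loose for small $\theta$. ∎

*Proof of Lemma 5.* The schedule and its plan have the same values $X_j(\tau_i)$. By (1), the schedule satisfies $X_j\ge A_j$ throughout a cell. For a resonant pair, $\sum_EX_j$ can exceed its value at $a$ by at most the total time that the jobs of $U$ rest in the cell. So each $X_j-A_j$ with $j\in E$ stays between $0$ and the first room. Apply Observation 1, and reverse time for the second room. ∎

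*Proof of Lemma 6.* The cells have bounded length. Fix a sufficiently small constant $\omega>0$. Cells that are $\omega^2$-flexible are handled by Lemma 4. Consider any other cell. By time reversal, we may assume that flexibility fails for $E=E^+$.

By (5), $|s_j-r_j|<2\omega^2$ on $E$. The idle capacity is below $\omega^2$. The other jobs form a set $U$ with loads above $1-\omega^2$ and a set $Z$ with loads below $\omega^2$. Thus $r(E)+|U|$ is within $3n\omega^2$ of $m$. There are finitely many pairs of sets, so $(E,U)$ is resonant if $\omega$ is small enough.

Let $\varphi$ be its first room. For $j\in E$, the function $X_j-A_j$ is linear and nonnegative, and is below $\omega^2\ell$ at $\bar a$. Hence $\theta\ell\le\varphi\le2n\omega^2\ell$. Adding up the loads gives
$$\sum_{j\in E}(X_j(a')-A_j)+\sum_{j\in Z}s_j\ell+v_0\ell=\varphi.\tag{6}$$

Split the cell into two outer parts of length $\varphi/\omega<\ell/2$ and a middle part. Define new trajectories $Y_j$, linear on each part and equal to $X_j$ at $a$ and $a'$, as follows.

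- The jobs of $U$ take all their rest in the first part.
- The jobs of $Z$ do all their work in the last part.
- For $j\in E$, we set $Y_j=A_j+\varphi/|E|$ throughout the middle part.

By (6) and the definition of $\varphi$, the new loads are within $\omega$ of $1$, $0$ and $r_j$, respectively, and lie in $[0,1]$. They sum to $m$ on the first two parts, and therefore to at most $m$ on the last.

Replace $X_j$ by $(X_j+Y_j)/2$. For $j\in U\cup Z$ the change is at most $\omega\delta(t)$. By (5), the slacks of these jobs are at least $c\,\delta(t)$, with $c$ independent of $\omega$.

For $j\in E$, both $X_j$ and $Y_j$ lie in $[A_j,A_j+\varphi]$. The two terms of the margin are therefore $(Y_j-A_j)/2\ge\min\{\varphi,\omega\delta(t)\}/(2n)$ and a quantity at least $b/2-\varphi\ge\varphi$. So all margins are at least $c\min\{\varphi,\delta(t)\}$.

Use slices whose lengths are a small multiple of $\min\{\varphi,\delta\}$. There are $O(\ell/\varphi+\log(2+\ell/\eta))$ of them in the region $\delta>\eta$, and $\ell/\varphi\le1/\theta$. Once all cells are treated, apply Lemma 3 with $\eta=c\epsilon$. ∎

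### 4.3 Two polynomial instances

In both instances $\alpha=-1$ and $\beta=1$, so $r=b=\frac12$. By (1),
$$C_j\ge2p_j-1-2X_j(t)\qquad\text{for }t\le C_j.\tag{7}$$

**An instance with $d=1$.** Let $m=2$, $p=(1,\frac32,\frac32)$ and $f=\sum_jC_j$. Then $C_1\ge1$ and $C_2,C_3\ge2$. The loads $(1,\frac12,\frac12)$ on $[0,1]$ and $(0,1,1)$ on $[1,2]$ attain these bounds.

Suppose $f\le5+\epsilon$. During $[0,1]$, job $1$ rests for time at most $\epsilon$, so $X_2+X_3\le\epsilon$. Also $X_2,X_3\ge-\epsilon/2$ by (7). Observation 1 and Theorem 3 give $N(\epsilon)=\Theta(1/\epsilon)$.

**An instance with $d=2$.** Let $m=3$, $p=(1,1,5,5,5,5)$ and $w=(2,2,2,2,1,1)$. For small $\theta>0$, the following plan has value $60$.

| cell | job 1 | job 2 | jobs 3, 4 | jobs 5, 6 |
|---|---|---|---|---|
| $[0,1]$ | $1$ | $1-\theta$ | $\frac12$ | $\frac\theta2$ |
| $[1,1+\theta]$ | $0$ | $1$ | $\frac12$ | $\frac12$ |
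| $[1+\theta,9]$ | $0$ | $0$ | $\frac12+\frac1{16-2\theta}$ | $\frac12+\frac1{16-2\theta}$ |
| $[9,10-\theta]$ | $0$ | $0$ | $0$ | $\frac12$ |

Consider any feasible schedule with $f\le60+\epsilon\le61$. The long jobs have $C_j\ge9$, so the short jobs finish first. By symmetry, let $C_1=1+y$ and $C_2=C_1+\gamma$, with $y,\gamma\ge0$. Let $I=\int_{C_1}^{C_2}(1-S_2)$, and let $g_j=C_j-9+2X_j(C_1)\ge0$ for $j\ge3$. The capacity of $[0,C_1]$ gives $\sum_{j\ge3}X_j(C_1)\le y-1+\gamma-I$. Therefore
$$f\ge60+2y+2I+\sum_{j\ge3}g_j+(C_3-9)+(C_4-9).$$
So $\mathrm{OPT}=60$, and each of the nonnegative terms after $60$ is at most $\epsilon$.

On $[0,1]$ we have $X_3,X_4\ge-\epsilon/2$ by (7), and $X_3+X_4\le2y+\gamma$. On $[C_1,C_2]$ the four differences $X_j(t)-X_j(C_1)$, $j\ge3$, are at least $-\epsilon/2$ and sum to at most $I$. By Observation 1, a natural schedule needs
$$\Omega\big(\max\{1/(\gamma+\epsilon),\ \gamma/\epsilon\}\big)=\Omega(\epsilon^{-1/2})$$
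pieces.

For the converse, we claim that all rooms of the displayed plan outside its second cell are at least $c\theta$. This is clear if $U$ contains a job of load at most $1-\theta$, and follows from Lemma 2 if $U=\emptyset$. The remaining case is $U=\{1\}$ in the first cell. Then $|E|=4$, so $E$ contains job $5$ or $6$, and both rooms are at least $(1-\theta)/2$.

Stretch the plan by $1+\theta^2$. The rooms change by $O(\theta^2)$, and those of the second cell become at least $c\theta^2$. The result is $c\theta$-loose and has value $60+60\theta^2$. With Lemma 6, this gives $N(\epsilon)=\Theta(\epsilon^{-1/2})$.

## 5 Rotating a set of jobs

The constant $\kappa$ comes from the following auxiliary problem. A *rotation problem* has $k$ jobs, an integer $\mu$ with $1\le\mu<k$, and shares $\rho_j\in(0,1)$ with $\sum_j\rho_j\le\mu$. It is *saturated* if equality holds.

A *rotation* runs exactly $\mu$ jobs at each time. A *switch* replaces one running job by a resting one; several switches may be simultaneous. The *surplus* of job $j$ at time $t$ is its work so far minus $\rho_jt$. A rotation is *$\eta$-timely* if no surplus ever drops below $-\eta$.

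Let $g(x)$ be the least number of switches of a $1$-timely rotation on $[0,x]$. By scaling, this is also the least number for an $\eta$-timely rotation on $[0,\eta x]$.

**Theorem 4.** *If the problem is saturated, then $g(x)\ge cx-1$. Otherwise there is a $\chi>0$ with the following properties.*

1. *$g(x)=\chi\ln x+O(1)$ for $x\ge1$.*
2. *Some $0$-timely rotation on $(0,1]$ has at most $\chi\ln(1/\eta)+O(1)$ switches in $(\eta,1)$, for all $\eta\in(0,1)$.*
3. *If all shares equal $\rho$, then $\chi=1/\ln\lambda$, where $\lambda$ is the unique root greater than $1$ of*
$$\lambda^\mu-1=\rho(\lambda^k-1).\tag{8}$$

We call $\chi$ the *cost* of the problem, and put $\chi=\infty$ if it is saturated.

*Proof.* In the saturated case the surpluses sum to $0$, so each lies in $[-1,k-1]$. An interval without switches then has length at most $k/\rho_{\min}$. From now on the problem is not saturated.

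*Part 1.* Suppose a $1$-timely rotation with $M$ switches ends with all surpluses at least $v-1$, where $v>0$. Appending a $v$-timely rotation shows that
$$g(vy)\le M+\mu+g(y).\tag{9}$$
Choose loads in $(\rho_j,1)$ that sum to $\mu$, and use slices of length $1$. This rotation is $1$-timely, so $g$ is finite. After boundedly many slices all surpluses are at least $1$. Hence
$$g(2y)\le g(y)+O(1).\tag{10}$$

Let $x,y\ge1$. At time $x$ every surplus is at most $x$. So the remainder of a $1$-timely rotation, taken by itself, is $2x$-timely. This gives
$$g(3xy)\ge g(x)+g(y).\tag{11}$$

By (10), an optimal rotation on $[0,x]$ has $O(1)$ switches in $[x/2,x]$. It therefore has an interval of length $cx$ without switches. There each surplus is at least $-1$ and has constant slope $-\rho_j$ or $1-\rho_j$. At the midpoint all surpluses are thus at least $cx-1$, with a smaller $c$. By (9) and (10), $g(xy)\le g(x)+g(y)+O(1)$.

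Together with (10) and (11), this shows that $|g(xy)-g(x)-g(y)|\le D$ for a constant $D$. As in Hyers [6], the limit $\tilde g(x)=\lim_i2^{-i}g(x^{2^i})$ exists, lies within $D$ of $g(x)$, and satisfies $\tilde g(xy)=\tilde g(x)+\tilde g(y)$. It is monotone, so it equals $\chi\ln x$. Since $g(x)\ge1$ for $x>1/\rho_{\min}$, (11) shows that $g$ is unbounded. Thus $\chi>0$.

*Part 2.* Scale an optimal rotation on $[0,x]$ to $[0,1]$. It becomes $(1/x)$-timely. For $x\ge1/\eta$ it has at most $g(x)-g(\eta x)\le\chi\ln(1/\eta)+2D$ switches in $(\eta,1)$. By Helly's selection theorem, a subsequence converges pointwise on $(0,1)$ as $x\to\infty$. The limit is $0$-timely and obeys the same bounds.

*Part 3.* Write $\rho\sum_{i<k}z^i-\sum_{i<\mu}z^i=\sum_{i=0}^{k-1}a_iz^i$. The coefficients change sign once, and the value at $z=1$ is negative. So there is a unique positive root $\lambda$, it exceeds $1$, and it solves (8).

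For the upper bound, run the jobs $i,i-1,\dots,i-\mu+1$ (mod $k$) during $[\lambda^i,\lambda^{i+1})$, for all $i\in\mathbb Z$. A job that starts at time $\lambda^i$ has received work
$$\sum_{l\ge1}\lambda^{i-lk}(\lambda^\mu-1)=\rho\lambda^i.$$
So this rotation is $0$-timely. Making it constant on $[0,1]$ gives $g(x)\le\log_\lambda x+O(1)$.

For the lower bound, let a $1$-timely rotation on $[0,x]$ switch at times $t_1\le\dots\le t_G$. Put $t_l=0$ for $l\le0$ and $t_l=x$ for $l>G$. Fix $0\le h\le G$, and consider the moment just after switch $h$.

The running jobs were last started by distinct switches, or have run since time $0$. So they can be labelled $l=h-\mu+1,\dots,h$ such that job $l$ runs throughout $(t_l,t_h)$. Its work at time $t_h$ is at least $\rho t_l-1+(t_h-t_l)$.

Likewise, the resting jobs can be labelled $l=h+1,\dots,h+k-\mu$ such that job $l$ rests throughout $(t_h,t_l)$. Its work is at least $\rho t_l-1$. The total work is $\mu t_h$, so adding these bounds gives
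$$\sum_{i=0}^{k-1}a_i\,t_{h-\mu+1+i}\le k.\tag{12}$$

Factor $\sum a_iz^i=(z-\lambda)\sum_{i=0}^{k-2}q_iz^i$. Here
$$q_i=-\sum_{l\le i}a_l\lambda^{l-i-1}=\sum_{l>i}a_l\lambda^{l-i-1}>0,$$
by the first expression if $i<\mu$ and by the second otherwise. Put $V_h=\sum_iq_it_{h-\mu+1+i}$. Then (12) reads $V_{h+1}\le\lambda V_h+k$, and (12) with $h=0$ also gives $V_0=O(1)$. Hence $q_{k-2}\,x\le V_{G+1}=O(\lambda^G)$. ∎

The lower bounds tolerate small violations of the rules.

**Lemma 7.** *Let $x\ge2\eta$. Suppose the $k$ jobs are processed in $M$ pieces during $[0,x]$, no surplus drops below $-\eta$, and more than $\mu$ jobs run for a total time of at most $\eta$. Then $M\ge g(x/(4\eta))$.*

*Proof.* Cut out the times at which more than $\mu$ jobs run. This creates no new pieces, leaves length at least $x/2$, and keeps all surpluses at least $-2\eta$. Now maintain a set of $\mu$ jobs that contains the running ones. When a job outside the set starts, exchange it for a member that is not running. Running this set gives a $2\eta$-timely rotation with at most $M$ switches. ∎

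## 6 The leading constant

Let $P_\pi$ be the polytope of plans for $\pi$ with value at most OPT. Call $\pi$ *proper* if some plan in $P_\pi$ has all $\ell_i>0$. The plan of an optimal schedule shows that proper partitions exist.

For each proper $\pi$, fix a plan $z^\pi$ in the relative interior of $P_\pi$. Its cells have positive length. Every constraint that is tight at $z^\pi$ is tight on all of $P_\pi$.

In $z^\pi$, call job $j$ *cold* at $\tau_i$ if $\sigma_j^+(\tau_i)=0$, and *hot* if $\sigma_j^-(\tau_i)=0$. This means that a constraint (4) starting, respectively ending, at $\tau_i$ is tight. No job is both.

Consider one of the two ends of a cell. Let $F=\{j:0<s_j<1\}$, and let $m'$ be $m$ minus the number of jobs of load $1$. The cell is *full* if $\sum_Fs_j=m'$. At a left end, let $E$ and $R$ be the cold and the hot jobs of $F$, respectively. At a right end, let $E$ be the hot and $R$ the cold jobs of $F$.

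Let $y_j(t)$ be the work on job $j$ inside the cell within distance $t$ of this end. In a tight constraint (4), move the endpoint that lies at this end a distance $t$ into the cell, and apply (1). This gives
$$y_j(t)\ge r_jt\quad(j\in E),\qquad y_j(t)\le r_jt\quad(j\in R).\tag{13}$$
In particular, $s_j\ge r_j$ on $E$ and $s_j\le r_j$ on $R$. We distinguish three kinds of ends.

- The end is *crowded* if $|E|>m'$. The jobs of $E$ must take turns running. Its rotation problem has jobs $E$, $\mu=m'$ and $\rho_j=r_j$.
- The end is *starved* if the cell is full and $|F\setminus R|<m'$. The jobs of $R$ must take turns resting. Its rotation problem has jobs $R$, $\mu=|F|-m'$ and $\rho_j=1-r_j$.
- Otherwise the end is *quiet*.

No end is both crowded and starved, since $E\subseteq F\setminus R$. The bounds on $s_j$ show that $\sum\rho_j\le\mu$ in both rotation problems. Let $\kappa(\pi)$ be the sum of the costs of the rotation problems of all ends that are not quiet, and put
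$$\kappa=\min\{\kappa(\pi):\pi\text{ proper}\}.$$

**Theorem 5.** *If $\kappa<\infty$, then $N(\epsilon)=\kappa\ln(1/\epsilon)+O(1)$. If $\kappa=\infty$, then $N(\epsilon)=\Omega(\epsilon^{-1/n})$.*

The two bounds rest on the following lemmas.

**Lemma 8.** *If $\kappa(\pi)<\infty$, then some optimal natural schedule has at most $\kappa(\pi)\ln(1/\eta)+O(1)$ pieces at distance more than $\eta$ from the ends of the cells of $z^\pi$, for all $\eta\in(0,1)$.*

**Lemma 9.** *Let $S$ be a feasible natural schedule with finitely many pieces and $f\le\mathrm{OPT}+u$. Let $\Gamma$ consist of $0$ and its completion times. Suppose that $0<u<v\le p_{\min}$, that $v/u$ exceeds a suitable constant, and that no gap between consecutive points of $\Gamma$ has length in $(u,v)$.*

*Then there is a proper $\pi$ such that the number of pieces starting at a distance in $(u,v)$ from $\Gamma$ is at least $\kappa(\pi)\ln(v/u)-O(1)$ if $\kappa(\pi)<\infty$, and at least $cv/u-O(1)$ otherwise.*

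*Proof of Theorem 5.* The upper bound follows from Lemmas 8 and 3 with $\eta=c\epsilon$.

For the lower bound, take a schedule attaining $N(\epsilon)$, with $\epsilon<p_{\min}$. The first gap of $\Gamma$ has length at least $p_{\min}$. So the lengths of the gaps cut $(\epsilon,p_{\min})$ into at most $n$ intervals $(u,v)$. Lemma 9 counts different pieces for different intervals.

If $\kappa<\infty$, each interval contributes at least $\kappa\ln(v/u)-O(1)$ pieces, which is trivial when $v/u$ is bounded. These contributions sum to $\kappa\ln(1/\epsilon)-O(1)$. If $\kappa=\infty$, use an interval with $v/u\ge(p_{\min}/\epsilon)^{1/n}$. ∎

*Proof of Lemma 8.* We rearrange the work within each cell of $z^\pi$, leaving the jobs outside $F$ alone. Within a small distance $\xi$ of each end we proceed as follows, measuring time from that end.

- At a quiet end, run a fixed set of at most $m'$ jobs of $F$ that contains $E$ and avoids $R$. If the cell is full, choose exactly $m'$ jobs.
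- At a crowded end, let $E$ follow the rotation of Theorem 4(2), and let $F\setminus E$ rest.
- At a starved end, let $F\setminus R$ run, and let a job of $R$ rest exactly when it runs in the rotation of Theorem 4(2).

In each case (13) holds. Choose $\xi$ not to be a switching time. Then (13) is strict at $t=\xi$, because $y_j(t)-r_jt$ has nonzero slope there and does not change sign.

Do the remaining work with constant loads in the middle of the cell. These loads tend to $s_j$ as $\xi\downarrow0$. If the cell is full, their sum over $F$ is exactly $m'$. So they are admissible for small $\xi$.

To check feasibility, take the values $L_j(a)\ge L_j(a')$ that Lemma 1 gives for $z^\pi$. At an end of the cell, $h_j=0$ exactly when $j$ is cold, and $h_j=b_j$ exactly when $j$ is hot. For $j\notin F$, interpolate $L_j$ linearly across the cell. For $j\in F$, keep $L_j$ constant on the two outer parts and interpolate in the middle.

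Let $j\in F$. By (13), for small $\xi$ we have $0\le X_j-L_j\le b_j$ on the outer parts, with strict inequalities at their inner endpoints. By linearity, the inequalities are strict throughout the middle part. Finitely many slices therefore make it natural while preserving them. By Lemma 1 the schedule is feasible. It does the same work in each cell as $z^\pi$, so it is optimal. Each switch starts one piece, which gives the count. ∎

*Proof of Lemma 9.* Group together the jobs whose completion times are linked by gaps of length at most $u$. This gives an ordered partition $\pi$. Let $\tau_i$ be the last completion time in class $i$, and average $S$ between these times. We obtain a plan $z$ with all $\ell_i\ge v$. Its value is $\mathrm{OPT}+O(u)$, since the completion times of class $i$ lie within $nu$ of $\tau_i$.

For a partition with empty $P_\pi$, every plan has value at least $\mathrm{OPT}+c$. Since $v\le p_{\min}$ and $v/u$ is large, $u$ is small, and so our $P_\pi$ is nonempty.

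Hoffman's theorem [5] states that the distance from a point to the nonempty solution set of a fixed system of linear inequalities is at most a constant times the largest violation. Thus $z$ is within $O(u)$ of a point of $P_\pi$. That point has all $\ell_i>0$, so $\pi$ is proper. Moreover, every constraint that is tight at $z^\pi$ is within $O(u)$ of being tight at $z$.

Classify jobs and ends according to $z^\pi$, and consider the corresponding cells of $S$. The argument for (13) applies to $S$ with an error $O(u)$. Jobs of load $1$ rest for time $O(u)$, jobs of load $0$ run for time $O(u)$, and a full cell has idle capacity $O(u)$.

At a crowded end, more than $m'$ jobs of $E$ can run only while a job of load $1$ rests. At a starved end, more than $|F|-m'$ jobs of $R$ can rest only while a machine is idle or a job of load $0$ runs. So Lemma 7 applies, with $\eta=O(u)$, to the window at distance between $2nu$ and $v/3$ from the end. At a starved end we apply it with running and resting exchanged. In either case, at least $g(cv/u)-n$ pieces of $S$ start in the window, where $g$ belongs to the rotation problem of that end.

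These windows are disjoint, and their points have distance in $(u,v)$ from $\Gamma$. Sum over the ends and apply Theorem 4. ∎

*Proof of Theorem 1.* If $\kappa<\infty$, then Theorem 5 and Lemma 8 give the logarithmic case. In particular, the schedule of Lemma 8 has finitely many pieces if $\kappa=0$, while $N$ is unbounded if $\kappa>0$.

If $\kappa=\infty$, then Theorems 3 and 5 give $N(\epsilon)=\Theta(\epsilon^{-1/d})$ with $1\le d\le n$. Suppose a natural schedule were optimal. Its plan would lie in $P_\pi$ for a proper $\pi$, which has an end with a saturated rotation problem. The estimates in the proof of Lemma 9 now hold without error. So the surpluses at this end are nonnegative and sum to at most $0$. They therefore vanish on the whole cell, which is impossible with loads in $\{0,1\}$. ∎

### 6.1 Consequences, and the example continued

**Corollary 1.** *For the makespan, every instance is logarithmic. Suppose the rates are common, and let $k$ be the number of jobs with $p_j=b+r\cdot\mathrm{OPT}<\mathrm{OPT}$. If $k\le m$, then finitely many preemptions attain OPT. If $k>m$, then*
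$$N(\epsilon)=2\log_\lambda(1/\epsilon)+O(1),\qquad\text{where }\lambda>1\text{ and }\lambda^m-1=r(\lambda^k-1).$$

*Proof.* For the makespan, averaging over $[0,C_{\max}]$ does not change the value. So $\pi=(J)$ is proper, and the proof of Lemma 9 applies with this $\pi$, $\Gamma=\{0,C_{\max}\}$, $u=\epsilon$ and $v=p_{\min}$. Together with Lemma 8, this gives $\kappa=\kappa(\pi)$.

The single cell has loads $s_j=p_j/\mathrm{OPT}$. At both ends, $R=\emptyset$ and $E=\{j:p_j=b_j+r_j\mathrm{OPT}<\mathrm{OPT}\}$. Neither end is starved. Neither has a saturated problem, since $s_j>r_j$ on $E$. So $\kappa<\infty$.

For common rates and $E\ne\emptyset$, (1) gives $p_j\le b+r\cdot\mathrm{OPT}<\mathrm{OPT}$ for all jobs, so $m'=m$. Now apply Theorem 4(3). ∎

In the example of Section 2.1 we have $k=2$, $m=1$ and $r=\frac14$. Hence $\lambda=3$ and $N(\epsilon)=2\log_3(1/\epsilon)+O(1)$, as claimed there.

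More generally, take one machine, $r<\frac12$, and two jobs of length $b/(1-2r)$. The optimal makespan is $2b/(1-2r)$, and $\kappa=2/\ln\frac{1-r}r$. This is asymptotic to $H/2$ as $r\uparrow\frac12$. So the factor $H$ in front of the logarithm in Theorem 2 is necessary.

**Corollary 2.** *Fix common rates and $m=1$. For either objective, OPT is attained with finitely many preemptions in every instance if and only if $|\alpha|\ge\beta$.*

*Proof.* The condition means $r\ge\frac12$. An end that is not quiet has two jobs that are both cold or both hot. By Lemma 2 this forces $2r<1$.

Conversely, let $r<\frac12$ and take the two jobs above. By (1), neither can finish before the optimal makespan. So a schedule that is optimal for either objective has optimal makespan, and has infinitely many pieces by Corollary 1. ∎

## 7 Discussion and open questions

We have determined how many preemptions are needed to approach the fractional optimum. On one machine, and for the makespan, the error decays at least exponentially in the number of preemptions. On several machines a resonance between the rates can slow this to a polynomial decay, and no other behaviour is possible. Some questions remain.

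- Does every positive integer $d$ occur? We have realized $d=1$ and $d=2$.
- Can $d\ge2$ occur for the unweighted sum of completion times with common rates?
- For that objective, can the polynomial case be recognized in polynomial time? Our criterion ranges over all proper partitions.
- Is there a formula for the cost of a rotation problem with unequal shares?
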